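# Deterministic Restricted Isometries for Low-Rank Matrices with Polynomially Fewer Measurements than Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the design of measurement operators for affine rank minimization. Many recovery guarantees for this problem assume the restricted isometry property (RIP). Random operators have this property, but, to our knowledge, no deterministic operator on $n\times n$ matrices has been shown to have it with $n^{2-c}$ measurements for any fixed $c>0$, even for rank two. We construct one. For an absolute constant $c>0$ and all large $n$, it is computable in polynomial time, takes at most $n^{2-c}$ measurements, and preserves the Frobenius norm of every matrix of rank at most $n^{c}$ up to a factor $1\pm n^{-c}$. Each measurement is a scaled signed sum of entries.

The analysis proves a two-sided form of the spherical section property. A lossless expander controls matrices whose singular vectors are concentrated, and a two-source extractor controls those whose singular vectors are spread out. As a consequence, RIP-based guarantees for convex, greedy, and factorized methods hold for an explicit operator. We also obtain explicit quantum channels with $n^{2-c}$ Kraus operators that randomize every state in the operator norm. The exponent $c$ is very small, and the number of measurements remains far above that of random operators.

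## I. Introduction

Affine rank minimization asks for the matrix of least rank that agrees with given linear measurements. It appears in system identification, sensor localization, and quantum state tomography [1], [2]. The problem is NP-hard in general, so efficient methods come with a hypothesis on the measurement operator.

The most widely used hypothesis is the RIP of Recht, Fazel, and Parrilo [2], which requires the operator to nearly preserve the Frobenius norm of all low-rank matrices. It yields guarantees for nuclear norm minimization [2], [3], ADMiRA [4], singular value projection [5], and local search over factorizations [6]. The smoothed rank function (SRF) method of Malek-Mohammadi, Babaie-Zadeh, Amini, and Jutten [1] uses a weaker hypothesis, the spherical section property (SSP) [7], which involves only the null space.

These hypotheses are usually secured by drawing the operator at random. For $n\times n$ matrices of rank $r$, the RIP holds with $O(nr)$ Gaussian measurements [3] or $O(nr\log^6 n)$ random Pauli measurements [8]. The only operators that [1] cites as having the SSP are Gaussian.

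For sparse vectors, deterministic constructions are well developed. Incoherent matrices with $m$ rows have the RIP for sparsity about $\sqrt m$ [9]. Bourgain *et al.* [10] passed this square-root limit by a small power, and Kümmerle and Mixon [11] recently reached $m^{2/3-o(1)}$. Null space conditions are known explicitly in a much wider range [12], which suggests that the two-sided estimate is the harder requirement.

Much less is known for matrices. Forbes and Shpilka [13] give $O(nr)$ explicit measurements with an exact algebraic decoder. Kech [14] gives $O(nr)$ explicit measurements that determine positive semidefinite matrices through a convex program. Neither work proves an isometry estimate. Foucart [15, Sec. 6] observes that he knows no simple deterministic construction below the trivial order $n^2$ and no effective matrix analog of coherence. He describes even the variant with an $\ell_1$-norm on the measurements as wide open.

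In this work, we construct an explicit operator $\mathcal A$ on $n_1\times n_2$ matrices with $O(n_1n_2n^{-c})$ measurements, where $n=\min(n_1,n_2)$, such that

$$
\big|\,\|\mathcal A(X)\|_2^2-\|X\|_F^2\,\big|\le Cn^{-c}\,\|X\|_*^2\qquad\text{for every }X .
$$

On low-rank matrices this inequality is the RIP, and on the null space it is the SSP.

The construction uses two published results: the expanders of Guruswami, Umans, and Vadhan [16] and the two-source extractor of Bourgain [17], [18]. Its outer form, a stack of signed hashings, is familiar from randomized sparse embeddings [19]. The counting of collisions over level sets follows the use of expanders in sparse recovery [20]. Using sum-product estimates to cross a square-root limit goes back to [17] and [10]. Our contribution is a way of combining these tools so that one operator is nearly isometric on all rank-one matrices, whatever the profile of their factors.

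Section II states the problem, and Section III describes the operator. Section IV proves the main theorem. Section V derives its consequences, and Section VI concludes.

## II. Problem Formulation

Let $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ be linear, with $[\mathcal A(X)]_i=\langle A_i,X\rangle$, and let $n=\min(n_1,n_2)$. The affine rank minimization problem is

$$
\min_X\ \operatorname{rank}(X)\quad\text{subject to}\quad \mathcal A(X)=b. \tag{1}
$$

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|$ or $\|\cdot\|_2$ for the Euclidean norm of a vector. A family of operators is *explicit* if a deterministic algorithm outputs the matrices $A_i$ in time polynomial in $n_1n_2$.

The restricted isometry constant $\delta_r(\mathcal A)$ is the least $\delta$ such that

$$
\big|\,\|\mathcal A(X)\|^2-\|X\|_F^2\,\big|\le\delta\|X\|_F^2\quad\text{whenever }\operatorname{rank}(X)\le r .
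$$

The spherical section constant $\Delta(\mathcal A)$ is the infimum of $\|Z\|_*^2/\|Z\|_F^2$ over nonzero $Z$ with $\mathcal A(Z)=0$. One quantity controls both.

**Definition 1.** The *rank-one coherence* of $\mathcal A$ is

$$
\mu(\mathcal A)=\max\big|\langle\mathcal A(uv^T),\mathcal A(u'v'^T)\rangle-\langle u,u'\rangle\langle v,v'\rangle\big|,
$$

where the maximum is over unit vectors $u,u'\in\mathbb R^{n_1}$ and $v,v'\in\mathbb R^{n_2}$.

**Lemma 1.** For every $X$,

$$
\big|\,\|\mathcal A(X)\|^2-\|X\|_F^2\,\big|\le\mu(\mathcal A)\,\|X\|_*^2 . \tag{2}
$$

Hence $\delta_r(\mathcal A)\le r\mu(\mathcal A)$ and $\Delta(\mathcal A)\ge1/\mu(\mathcal A)$.

*Proof.* Insert the singular value decomposition of $X$ into both arguments of the bilinear form $\langle\mathcal A(X),\mathcal A(Y)\rangle-\langle X,Y\rangle$. This gives (2). The first consequence follows from $\|X\|_*^2\le r\|X\|_F^2$, and the second from setting $\mathcal A(X)=0$. ∎

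Polarization gives $\mu(\mathcal A)\le\delta_2(\mathcal A)$, so small coherence is also necessary for a good RIP. Unlike the coherence of a dictionary, however, $\mu(\mathcal A)$ is a maximum over a continuum. Appendix B shows that the direct eigenvalue bounds on it are useless as soon as $m\le n^2/2$.

## III. The Proposed Operator

### A. The main idea

Partition the rows and the columns into *cells* of size $D$. This cuts $X$ into $D\times D$ blocks. In each block we take only $D$ measurements, which are signed sums along $D$ disjoint diagonals. We repeat this for $q$ different partitions, so the number of measurements is $q/D$ times the number of entries.

Consider $X=uv^T$. Errors come from products of different entries on the same diagonal.

- If $u$ is concentrated, then for most partitions its large coordinates lie in different cells. Each affected block then has essentially one nonzero row, and there is no error. The same holds for $v$.
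- If $u$ and $v$ are both spread out, their weights define two independent distributions on the cells. We choose the signs in each block by a two-source extractor, so the errors of different blocks cancel.

The difficulty is to make these two ranges meet. With arbitrary signs, one unfavorable partition can inflate the energy by a factor $D$, which averaging over $q<D$ partitions cannot repair. We choose signs that limit the inflation to $\sqrt D$, so we can afford slightly fewer than $\sqrt q$ unfavorable partitions. The expanders of [16] achieve this for supports of size $n^{1/2-\gamma}$, for any fixed $\gamma>0$. Bourgain's extractor works down to supports slightly below $n^{1/2}$. The two ranges therefore overlap.

### B. The measurements in one block

Let $D=2^t$ with $t$ even, and index the rows and columns of a block by $G=\mathbb F_2^t$. Split each $i\in G$ into halves $i=(i_1,i_2)$, and define the bilinear form $\varphi(i,a)=i_1\cdot a_2$. For $e\in G$, define $\mathcal L_e:\mathbb R^{D\times D}\to\mathbb R^D$ by

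$$
[\mathcal L_e(B)]_a=\sum_{i\in G}(-1)^{e\cdot i+\varphi(i,a)}B_{i,\,i+a},\qquad a\in G. \tag{3}
$$

**Theorem 1.** For all $e\in G$, all $B,B'\in\mathbb R^{D\times D}$, and all $x,y\in\mathbb R^D$,

$$
\langle\mathcal L_e(B),\mathcal L_e(B')\rangle-\langle B,B'\rangle=\sum_{w\ne0}(-1)^{e\cdot w}\sum_{i,j}(-1)^{\varphi(w,i+j)}B_{i,j}B'_{i+w,j+w}, \tag{4}
$$

and

$$
\|\mathcal L_e(xy^T)\|^2\le\sqrt D\,\|x\|^2\|y\|^2. \tag{5}
$$

The proof is in Appendix A. The right side of (4) vanishes if $B$ and $B'$ are supported on the same single row, or on the same single column.

### C. The partitions and the signs

Let $\Omega$ be the set of polynomials of degree less than $\ell$ over $\mathbb F_q$, and fix an irreducible polynomial $P$ of degree $\ell$. For an integer $h\ge2$ and $f\in\Omega$, put $f_j=f^{h^j}\bmod P$. For $s\in\mathbb F_q$, define

$$
H_s(f)=\big(f_0(s),f_1(s),\dots,f_{\ell-3}(s)\big)\in\mathbb F_q^{\ell-2}.
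$$

**Theorem 2** ([16, Thm. 3.3]). Every $T\subseteq\Omega$ with $|T|\le h^{\ell-2}$ satisfies

$$
\sum_{s\in\mathbb F_q}|H_s(T)|\ge\big(q-(\ell-1)(\ell-2)(h-1)\big)|T|.
$$

When $q$ and $h$ are powers of two, $H_s$ is $\mathbb F_2$-linear, as observed in [21]. The size of each nonempty fiber is then a power of two that is at least $q^2$.

The signs come from the following form of Bourgain's theorem.

**Theorem 3** ([17]; see [18]). There is an absolute integer $g\ge4$ with the following property. For all sufficiently large $k$, there is a map

$$
\mathrm{Ext}:\{0,1\}^k\times\{0,1\}^k\to\{0,1\}^{\lfloor k/g\rfloor}
$$

whose table is computable deterministically in time $2^{O(k)}$. If $\alpha$ and $\beta$ are independent random strings, and neither takes any value with probability above $2^{-(1/2-1/g)k}$, then $\mathrm{Ext}(\alpha,\beta)$ is within total variation distance $2^{-k/g}$ of uniform.

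The usual statement has three positive constants, for the entropy margin, the output length, and the error. We take $1/g$ smaller than all three.

### D. The final construction

Let $\rho$ be a sufficiently large power of four; it will be the compression factor. Set

$$
q=\rho^{2g},\quad h=\rho^{g-1},\quad \ell=5g,\quad D=\rho q,\quad n_0=q^{\ell}=\rho^{10g^2},\quad N=n_0/D=2^k. \tag{6}
$$

Then $D$ is a power of four that divides $q^2$. Moreover,

$$
N^{1/g}\ge\rho^{10g-3}\ge D, \tag{7}
$$

so $\mathrm{Ext}$ has at least $t=\log_2D$ output bits. Fig. 1 defines an operator $\mathcal A_0$ on $n_0\times n_0$ matrices.

> 1. Index the rows and the columns by $\Omega$.
> 2. For each $s\in\mathbb F_q$, cut every nonempty fiber of $H_s$ into cells of size $D$. Label the $N$ cells by $\{0,1\}^k$ and the elements of each cell by $G$, in any fixed way.
> 3. Let $X^s_{\alpha\beta}$ be the block of $X$ in row cell $\alpha$ and column cell $\beta$ of partition $s$.
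> 4. Let $e(\alpha,\beta)\in G$ be the first $t$ bits of $\mathrm{Ext}(\alpha,\beta)$.
> 5. Output $\mathcal A_0(X)=q^{-1/2}\big(\mathcal L_{e(\alpha,\beta)}(X^s_{\alpha\beta})\big)_{s,\alpha,\beta}$.
>
> **Fig. 1.** The measurement operator.

*Remark 1.* The number of measurements is $qN^2D=n_0^2/\rho$. The field and the polynomial $P$ can be found by exhaustive search, so the construction takes time polynomial in $n_0$.

*Remark 2.* Each measurement matrix has $D$ nonzero entries. They equal $\pm q^{-1/2}$ and lie in distinct rows and distinct columns. Each entry of $X$ occurs in exactly $q$ measurements.

## IV. Isometry Analysis

Fix unit vectors $u,u',v,v'\in\mathbb R^{\Omega}$. For a given partition $s$, write $u_\alpha\in\mathbb R^G$ for the restriction of $u$ to cell $\alpha$, and similarly for the other vectors. With $e=e(\alpha,\beta)$, the error in one block is

$$
E_s(\alpha,\beta)=\big\langle\mathcal L_e(u_\alpha v_\beta^T),\mathcal L_e(u'_\alpha v_\beta'^T)\big\rangle-\langle u_\alpha,u'_\alpha\rangle\langle v_\beta,v'_\beta\rangle .
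$$

The total error is

$$
\langle\mathcal A_0(uv^T),\mathcal A_0(u'v'^T)\rangle-\langle u,u'\rangle\langle v,v'\rangle=\frac1q\sum_s\sum_{\alpha,\beta}E_s(\alpha,\beta). \tag{8}
$$

**Definition 2.** Give row $f\in\Omega$ the weight $W(f)=u(f)^2+u'(f)^2$. The *weight* $\omega_\alpha$ of a row cell is the sum of $W$ over the cell. Its *excess* $\theta_\alpha$ is $\omega_\alpha$ minus the largest value of $W$ in the cell. The cell is *light* if

$$
\omega_\alpha\le\tau:=N^{-(1/2-1/g)},
$$

and *heavy* otherwise. Let $\Theta_s$ be the total excess of the heavy row cells of partition $s$. The same terms apply to column cells, with $v,v'$ in place of $u,u'$; their total heavy excess is $\widetilde\Theta_s$.

The row weights sum to $2$, and so do the column weights. We begin with the blocks in which both cells are light.

**Lemma 2.** For every $s$,

$$
\Big|\sum_{\alpha\text{ light}}\ \sum_{\beta\text{ light}}E_s(\alpha,\beta)\Big|\le18\,D\,N^{-1/g}.
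$$

*Proof.* For $w\ne0$ and light cells $\alpha,\beta$, put

$$
F_w(\alpha)=\sum_i(-1)^{\varphi(w,i)}u_\alpha(i)\,u'_\alpha(i+w),\qquad
\widetilde F_w(\beta)=\sum_j(-1)^{\varphi(w,j)}v_\beta(j)\,v'_\beta(j+w).
$$

Set both functions to zero on heavy cells. By (4) and the bilinearity of $\varphi$, the sum in question equals

$$
\sum_{w\ne0}\ \sum_{\alpha,\beta}(-1)^{w\cdot e(\alpha,\beta)}F_w(\alpha)\widetilde F_w(\beta). \tag{9}
$$

The Cauchy–Schwarz inequality gives $|F_w(\alpha)|\le\omega_\alpha/2$. Hence $\sum_\alpha|F_w(\alpha)|\le1$ and $\max_\alpha|F_w(\alpha)|\le\tau/2$.

Let $F_w^\pm$ be the positive and negative parts of $F_w$. Write

$$
F_w=\big(F_w^++1/N\big)-\big(F_w^-+1/N\big)=a_+\pi_+-a_-\pi_-,
$$

where $\pi_\pm$ are probability distributions on $\{0,1\}^k$. Then $a_\pm\ge1$ and $a_++a_-\le3$. Every value of $\pi_\pm$ is therefore at most $\tau/2+1/N\le\tau$. Decompose $\widetilde F_w$ in the same way.

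Theorem 3 applies to each of the four resulting pairs of distributions. Since $w\ne0$, the mean of $(-1)^{w\cdot e(\alpha,\beta)}$ under each pair is at most $2N^{-1/g}$ in absolute value. Thus each inner sum in (9) is at most $3\cdot3\cdot2N^{-1/g}$ in absolute value, and there are fewer than $D$ of them. ∎

The next estimate does not use the extractor. It requires nothing of the vectors on the other side of the block.

**Lemma 3.** For every $s$,

$$
\sum_{\alpha\text{ heavy}}\ \sum_{\text{all }\beta}|E_s(\alpha,\beta)|\le\big(2\sqrt D\,\Theta_s\big)^{1/2}+\sqrt D\,\Theta_s .
$$

The same bound holds with rows and columns exchanged and $\widetilde\Theta_s$ in place of $\Theta_s$.

*Proof.* Fix a block, and choose a position of largest weight in cell $\alpha$. Write $u_\alpha=x+z$ and $u'_\alpha=x'+z'$, where $x,x'$ are supported at that position and $z,z'$ vanish there. Then

$$
\|x\|^2+\|x'\|^2\le\omega_\alpha,\qquad\|z\|^2+\|z'\|^2=\theta_\alpha .
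$$

Abbreviate $\mathcal L=\mathcal L_{e(\alpha,\beta)}$, $y=v_\beta$, and $y'=v'_\beta$. The matrices $xy^T$ and $x'y'^T$ are supported on the same row. By (4), $\mathcal L$ preserves their norms and their inner product. Since $\langle u_\alpha,u'_\alpha\rangle=\langle x,x'\rangle+\langle z,z'\rangle$,

$$
\begin{aligned}
E_s(\alpha,\beta)={}&\langle\mathcal L(xy^T),\mathcal L(z'y'^T)\rangle+\langle\mathcal L(zy^T),\mathcal L(x'y'^T)\rangle\\
&+\langle\mathcal L(zy^T),\mathcal L(z'y'^T)\rangle-\langle z,z'\rangle\langle y,y'\rangle .
\end{aligned}
$$

Apply (5) to the factors that contain $z$ or $z'$:

$$
\begin{aligned}
|E_s(\alpha,\beta)|&\le\Big[D^{1/4}\big(\|x\|\|z'\|+\|z\|\|x'\|\big)+(\sqrt D+1)\|z\|\|z'\|\Big]\|y\|\|y'\|\\
&\le\Big[D^{1/4}\sqrt{\omega_\alpha\theta_\alpha}+\sqrt D\,\theta_\alpha\Big]\|v_\beta\|\|v'_\beta\| .
\end{aligned}
$$

Now $\sum_\beta\|v_\beta\|\|v'_\beta\|\le1$ and $\sum_{\alpha\text{ heavy}}\sqrt{\omega_\alpha\theta_\alpha}\le\sqrt{2\Theta_s}$, which proves the first claim. The second has the same proof, because (4) also vanishes for two matrices supported on the same column. ∎

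It remains to show that the average excess is much smaller than $1/\sqrt D$.

**Lemma 4.** We have

$$
\frac1q\sum_s\Theta_s\le51g^2\rho^{-g-1},
$$

and the same bound holds for $\widetilde\Theta_s$.

*Proof.* Let $K=h^{\ell-2}$, and let $T$ consist of $K$ rows of largest weight. The excess of a cell is at most its excess with respect to $W\mathbf 1_T$ plus the weight of its rows outside $T$. We bound these two contributions separately.

Outside $T$, every row has weight at most $2/K$. There are at most $2/\tau$ heavy cells, each with $D$ rows. So the second contribution to $\Theta_s$ is at most $4D/(\tau K)$.

For $\lambda>0$, let $T_\lambda=\{f\in T:W(f)>\lambda\}$. The excess of cell $\alpha$ with respect to $W\mathbf 1_T$ equals

$$
\int_0^\infty\big(|T_\lambda\cap\alpha|-1\big)_+\,d\lambda .
$$

The cells refine the fibers of $H_s$, so $T_\lambda$ meets at least $|H_s(T_\lambda)|$ cells. The integrands therefore sum, over all cells, to at most $|T_\lambda|-|H_s(T_\lambda)|$. By Theorem 2, the average of this quantity over $s$ is at most $(\ell^2h/q)|T_\lambda|$. Since $\int_0^\infty|T_\lambda|\,d\lambda\le2$,

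$$
\frac1q\sum_s\Theta_s\le\frac{2\ell^2h}{q}+\frac{4D}{\tau K}. \tag{10}
$$

By (6), the first term is $50g^2\rho^{-g-1}$. For the second,

$$
1/\tau\le n_0^{1/2-1/g}=\rho^{(g-2)\ell},\qquad K=\rho^{(g-1)(\ell-2)} .
$$

Thus $\tau K\ge\rho^{\ell-2g+2}=\rho^{3g+2}$. As $D=\rho^{2g+1}$, the second term is at most $4\rho^{-g-1}$. ∎

We can now prove the main result.

**Theorem 4.** There are absolute constants $c,C>0$ such that, for all $n_1,n_2$, there is an explicit operator $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ with

$$
m\le C\,n_1n_2\,n^{-4c}\qquad\text{and}\qquad\mu(\mathcal A)\le Cn^{-c},
$$

where $n=\min(n_1,n_2)$. In particular,

$$
\delta_r(\mathcal A)\le Crn^{-c}\ \text{ for every }r,\qquad\Delta(\mathcal A)\ge n^{c}/C .
$$

One may take $c=1/(40g^2)$, with $g$ as in Theorem 3.

*Proof.* First consider $\mathcal A_0$. Every block has two light cells, a heavy row cell, or a heavy column cell. Put $\kappa=51g^2\rho^{-1/2}$. Since $\sqrt D=\rho^{g+1/2}$, Lemma 4 says that the averages of $\sqrt D\,\Theta_s$ and $\sqrt D\,\widetilde\Theta_s$ are at most $\kappa$. Insert Lemmas 2 and 3 into (8), and use (7) and the concavity of the square root. This gives

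$$
\mu(\mathcal A_0)\le18\rho^{4-8g}+2\big(\sqrt{2\kappa}+\kappa\big)\le30g\,\rho^{-1/4}
$$

for all $\rho$ above an absolute constant.

Now let $n_1,n_2$ be arbitrary. If $n$ is below a suitable absolute constant, measure every entry and choose $C$ accordingly. Otherwise, let $\rho$ be the largest power of four with $n_0=\rho^{10g^2}\le n$. Then $\rho>n^{4c}/4$.

Pad $X$ with zeros, cut it into $n_0\times n_0$ tiles, and apply $\mathcal A_0$ to each tile. There are at most $4n_1n_2/n_0^2$ tiles, so $m\le4n_1n_2/\rho$.

Finally, let $u^a,u'^a,v^b,v'^b$ be the pieces of four unit vectors along this tiling. The error in Definition 1 is the sum of the errors of the tiles. It is therefore at most

$$
\mu(\mathcal A_0)\sum_a\|u^a\|\|u'^a\|\sum_b\|v^b\|\|v'^b\|\le\mu(\mathcal A_0).
$$

The remaining claims follow from Lemma 1. ∎

Replacing $c$ by $c/3$ gives the statement in the abstract.

## V. Consequences

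Throughout this section, $\mathcal A$ is the operator of Theorem 4 and $\mu=\mu(\mathcal A)$.

### A. Recovery of low-rank matrices

For $r=o(n^c)$ and any fixed integer $j$, we have $\delta_{jr}(\mathcal A)\to0$. Every guarantee that asks only for a small restricted isometry constant thus applies to $\mathcal A$. This includes those of [4]–[6], whose proofs use both sides of the isometry estimate. We record the statements for SRF and for the nuclear norm.

**Corollary 1.** Suppose that $r\mu\le1/16$.

(a) Let $\operatorname{rank}(X_0)\le r$ and $b=\mathcal A(X_0)$. Then $X_0$ is the unique solution of (1). The global maximizers of $\sum_i\exp(-\sigma_i(X)^2/2\delta^2)$ subject to $\mathcal A(X)=b$ converge to $X_0$ as $\delta\to0$.

(b) Let $X_0$ be arbitrary with $\|\mathcal A(X_0)-b\|\le\varepsilon$. Let $\widehat X$ minimize $\|X\|_*$ subject to $\|\mathcal A(X)-b\|\le\varepsilon$. Then

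$$
\|\widehat X-X_0\|_F\le4\varepsilon+\frac1{\sqrt r}\sum_{i>r}\sigma_i(X_0).
$$

*Proof.* By [1, Thms. 3 and 4], both conclusions of (a) hold when $r<\Delta(\mathcal A)/2$. Lemma 1 gives $\Delta(\mathcal A)\ge16r$.

For (b), put $Z=\widehat X-X_0$ and $R=\sum_{i>r}\sigma_i(X_0)$. By the singular value inequality in [22, Lem. 1],

$$
\sum_i|\sigma_i(X_0)-\sigma_i(Z)|\le\|X_0+Z\|_*\le\|X_0\|_* .
$$

Splitting the sum at $r$ gives $\sum_{i>r}\sigma_i(Z)\le\sum_{i\le r}\sigma_i(Z)+2R$. Hence $\|Z\|_*\le2\sqrt r\|Z\|_F+2R$. By (2),

$$
\|Z\|_F\le2\varepsilon+\sqrt\mu\,\|Z\|_*\le2\varepsilon+\tfrac12\|Z\|_F+\frac{R}{2\sqrt r},
$$

and the claim follows. ∎

### B. Embedding into $\ell_1$

The next statement answers the question of [15, Sec. 6] for measurement matrices of unrestricted rank.

**Corollary 2.** For large $n$, there is an explicit operator $\mathcal B$ on $n\times n$ matrices, with at most $n^{2-3c}$ measurements, such that $\|\mathcal B(X)\|_1=(1\pm o(1))\|X\|_F$ uniformly over all $X$ of rank at most $n^{c/2}$.

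*Proof.* Indyk [23] constructs, in deterministic polynomial time, a matrix $J$ with $m^{1+o(1)}$ rows such that $\|Jy\|_1=(1\pm o(1))\|y\|_2$ for all $y\in\mathbb R^m$. Take $\mathcal B=J\circ\mathcal A$. ∎

### C. Randomizing channels

A quantum channel that maps every state on $\mathbb C^n$ exactly to $I/n$ needs $n^2$ Kraus operators. Hayden *et al.* [24] showed by a random construction that far fewer suffice for a small relative error in the operator norm. Theorem 4 gives an explicit polynomial saving, although our Kraus operators are not multiples of unitaries.

**Corollary 3.** Let $n_1=n_2=n$ and $\Phi(S)=n^{-1}\sum_{i=1}^mA_iSA_i^T$. Then $\Phi$ is trace preserving, and every density matrix $S$ on $\mathbb C^n$ satisfies

$$
\frac{1-2\mu}{n}\,I\preceq\Phi(S)\preceq\frac{1+2\mu}{n}\,I .
$$

*Proof.* By Remark 2, each $A_i^TA_i$ is diagonal, and the squared coefficients of each entry of $X$ sum to one. Tiling preserves both facts. Hence $\sum_iA_i^TA_i=nI$, and $\Phi$ is trace preserving.

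For complex unit vectors $x,y$, put $M=\bar yx^T$. Then

$$
n\,y^*\Phi(xx^*)y=\|\mathcal A(\operatorname{Re}M)\|^2+\|\mathcal A(\operatorname{Im}M)\|^2 .
$$

Both parts of $M$ have rank at most two, and their squared Frobenius norms sum to one. By Lemma 1, the right side is within $2\mu$ of $1$. Mixed states follow by convexity. ∎

## VI. Conclusion

We constructed an explicit operator that has the restricted isometry property for matrices of polynomially growing rank and takes polynomially fewer measurements than there are entries. The proof establishes a single inequality that contains both the RIP and the spherical section property.

The result is asymptotic. Its exponent is a small multiple of the square of the constant in Bourgain's theorem, so the operator compresses only at sizes far beyond the reach of simulation. Reaching $n^{1+o(1)}$ measurements for an explicit RIP operator remains open, even for fixed rank.

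## Appendix A: Proof of Theorem 1

By (3),

$$
\langle\mathcal L_e(B),\mathcal L_e(B')\rangle=\sum_{a,i,i'}(-1)^{e\cdot(i+i')+\varphi(i+i',a)}B_{i,i+a}B'_{i',i'+a}.
$$

Substitute $w=i+i'$ and $j=i+a$. The terms with $w=0$ sum to $\langle B,B'\rangle$, and the others give (4).

For (5), absorb $(-1)^{e\cdot i}$ into $x$, so that we may assume $e=0$. Let $d=\sqrt D$. Take the unitary Fourier transform in the second half of the index,

$$
\hat x(i_1,\xi)=d^{-1/2}\sum_{i_2}(-1)^{\xi\cdot i_2}x(i_1,i_2),
$$

and define $\hat y$ likewise. The convolution identity gives

$$
[\mathcal L_0(xy^T)]_{(a_1,a_2)}=\sum_{i_1,\xi}(-1)^{(i_1+\xi)\cdot a_2}\,\hat x(i_1,\xi)\,\hat y(i_1+a_1,\xi).
$$

Define $d\times d$ matrices by $U_{\zeta,\xi}=\hat x(\zeta+\xi,\xi)$ and $V_{\zeta,\xi}=\hat y(\zeta+\xi,\xi)$. Then $\|U\|_F=\|x\|$ and $\|V\|_F=\|y\|$. With $\zeta=i_1+\xi$, the last display becomes

$$
[\mathcal L_0(xy^T)]_{(a_1,a_2)}=\sum_\zeta(-1)^{\zeta\cdot a_2}\,[UV^T]_{\zeta,\zeta+a_1}.
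$$

Apply Parseval's identity in $a_2$ and sum over $a_1$:

$$
\|\mathcal L_0(xy^T)\|^2=d\,\|UV^T\|_F^2\le d\,\|x\|^2\|y\|^2 .\qquad∎
$$

## Appendix B: Two Obstructions to Simpler Proofs

Let $\mathcal A$ be any operator on $n\times n$ matrices with $m\le n^2$ and $\sum_i\|A_i\|_F^2=n^2$. By the Cauchy–Schwarz inequality,

$$
\sum_{i,j}\langle A_i,A_j\rangle^2\ge\sum_i\|A_i\|_F^4\ge n^4/m. \tag{11}
$$

First, regard $\mathcal A^*\mathcal A-I$ as a tensor with four indices. The direct eigenvalue bounds on $\mu(\mathcal A)$ are the operator norms of its reshapings into $n^2\times n^2$ matrices. By (11), its squared Frobenius norm is at least $n^4/m-n^2$. Every such reshaping therefore has operator norm at least $\sqrt{n^2/m-1}$. This is at least $1$ when $m\le n^2/2$.

Second, let $\psi=\operatorname{vec}(I)/\sqrt n$. Then $\langle A_i\otimes A_j,\psi\psi^T\rangle=\langle A_i,A_j\rangle/n$, so (11) gives

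$$
\mu(\mathcal A\otimes\mathcal A)\ge n^2/m-1 .
$$

This is the argument of Hayden and Winter [25]. It shows that no proof of Theorem 4 can survive taking the tensor square of the construction. Ours does not: two parallel copies of an extractor fail on sources of the form $(\alpha,\alpha)$ and $(\beta,\beta)$, which have entropy rate $1/2$.

## References

[1] M. Malek-Mohammadi, M. Babaie-Zadeh, A. Amini, and C. Jutten, "Recovery of low-rank matrices under affine constraints via a smoothed rank function," *IEEE Trans. Signal Process.*, vol. 62, 2014; arXiv:1308.2293.

[2] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[3] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

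[4] K. Lee and Y. Bresler, "ADMiRA: Atomic decomposition for minimum rank approximation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] P. Jain, R. Meka, and I. S. Dhillon, "Guaranteed rank minimization via singular value projection," in *Proc. NIPS*, 2010.

[6] S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Global optimality of local search for low rank matrix recovery," in *Proc. NIPS*, 2016.

[7] K. Dvijotham and M. Fazel, "A nullspace analysis of the nuclear norm heuristic for rank minimization," in *Proc. ICASSP*, 2010.

[8] Y.-K. Liu, "Universal low-rank matrix recovery from Pauli measurements," in *Proc. NIPS*, 2011.

[9] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[10] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, vol. 159, 2011.

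[11] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[12] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, 2010.

[13] M. A. Forbes and A. Shpilka, "On identity testing of tensors, low-rank recovery and compressed sensing," in *Proc. STOC*, 2012.

[14] M. Kech, "Explicit frames for deterministic phase retrieval via PhaseLift," arXiv:1508.00522, 2015.

[15] S. Foucart, "Linearly embedding sparse vectors from $\ell_2$ to $\ell_1$ via deterministic dimension-reducing maps," arXiv:2310.18565, 2023.

[16] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[17] J. Bourgain, "More on the sum-product phenomenon in prime fields and its applications," *Int. J. Number Theory*, vol. 1, 2005.

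[18] A. Rao, "An exposition of Bourgain's 2-source extractor," ECCC Report TR07-034, 2007.

[19] D. M. Kane and J. Nelson, "Sparser Johnson–Lindenstrauss transforms," *J. ACM*, vol. 61, 2014.

[20] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[21] M. Cheraghchi, *Applications of Derandomization Theory in Coding*, Ph.D. thesis, EPFL, 2010.

[22] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," in *Proc. ISIT*, 2011; arXiv:1103.1178.

[23] P. Indyk, "Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$," in *Proc. STOC*, 2007.

[24] P. Hayden, D. Leung, P. W. Shor, and A. Winter, "Randomizing quantum states: Constructions and applications," *Commun. Math. Phys.*, vol. 250, 2004.

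[25] P. Hayden and A. Winter, "Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$," *Commun. Math. Phys.*, vol. 284, 2008.
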